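\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Protecting Individuals Exposes Groups:\\ The Price of Differential Privacy for Attribute-Private Advertising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hogan et al.\ showed that useful advertising leaks information about audiences, and proposed adding attribute privacy to the differential privacy of current metrics protocols. We prove that these two guarantees work against each other, and we determine, up to logarithmic factors, how far they can be combined.

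Consider an ecosystem that decides $k$ A/B tests with average regret $\alpha$. Without differential privacy, it can hide a change of order $\alpha$ in the prevalence of any sensitive attribute, for every $k$, without collecting that attribute. With $(\epsilon,\delta)$-differential privacy, where $\epsilon\ge1$, and with access to the attribute of $q$ users, the largest change that it can hide is
\[
\widetilde\Theta\Big(\min\Big\{\alpha,\ \frac1{\sqrt n}+\frac qn\Big\}\Big),\qquad n=\frac{\sqrt{k/\epsilon}}{\alpha}.
\]
The number of available users enters only through logarithms. Thus a differentially private ecosystem that does not collect the attribute reveals its prevalence, in the worst case, about as precisely as $n$ raw user records would. The lower bound covers arbitrary algorithms and follows from a fingerprinting argument on a tree of subpopulations. It also holds without differential privacy if the advertiser may exclude users from later campaigns on the basis of earlier reports.
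\end{abstract}

\section{Introduction}

Advertisers use campaign metrics to study the people they advertise to. Most proposals for private advertising protect these metrics with differential privacy (DP)~\cite{DMNS}, which limits what is learned about any one person. DP places no such limit on what is learned about an audience, such as the share of a mailing list that has a particular illness.

Hogan, Chator, Kaptchuk, Varia and Devadas~\cite{Hogan} modeled the whole advertising pipeline and showed that some leakage of this kind is unavoidable. They argued that future systems should control it by combining DP with \emph{attribute privacy}~\cite{ZOC}, and that metrics would have to become aware of targeting and of data sensitivity to do so. Their work leaves the central design questions open. How much attribute privacy can a useful, differentially private ecosystem provide? What must it know about its users in order to provide it?

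\smallskip\noindent\textbf{Each guarantee is cheap on its own.}
DP can be had by averaging over many users and adding noise. Attribute privacy can be had by running every test on one small, fixed panel. A panel of $O(1/\alpha^2)$ people answers any number of prespecified tests with average error $\alpha$. However many results are published, they reveal no more than the panel itself, which cannot resolve a change of $c\alpha$ in the prevalence of any attribute. The operator does not even need to know which attributes are sensitive.

These two solutions pull in opposite directions, since DP for $k$ tests requires about $\sqrt k/\alpha$ users~\cite{BUV,SUpure}. That observation does not settle the matter. An algorithm can use many users and still reveal little about their distribution: a single average of a billion users, released with noise of size $\alpha$, is about as informative as $1/\alpha^2$ records. One might therefore hope to use a large population for DP and add noise that imitates the sampling error of a small panel.

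\smallskip\noindent\textbf{The guarantees conflict.}
We show that no such design exists. At a fixed level of utility, protecting individuals forces an ecosystem to reveal polynomially more about groups than it would otherwise have to. The only remedy, short of a population exponential in a power of $k$, is to collect the sensitive attribute from many people.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{A lower bound for every differentially private ecosystem.}
Theorem~\ref{thm:lower} gives a single efficient attack on all useful DP ecosystems. It applies even if the ecosystem announces only the winner of each test, sees all targeting data, and provides DP only for conversions. To our knowledge, this is the first proof that DP \emph{increases} the unavoidable leakage of population-level information.

\item \textbf{A matching construction.}
Theorem~\ref{thm:upper} attains the lower bound up to logarithmic factors, simultaneously in the number of tests, the regret, the privacy budget, and the number of sensitive values collected. Table~\ref{tab} summarizes the trade-off.

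\item \textbf{The same barrier from feedback alone.}
Theorem~\ref{thm:feedback} shows that giving up DP does not help once advertisers can adapt their audiences to earlier reports. Exclusion lists are enough.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
DP & Sensitive bits read & Feedback & Largest change in prevalence that can be hidden\\ \hline
no & $0$ & no & $\Theta(\alpha)$\\
yes & $0$ & no & $\widetilde\Theta(\alpha^{1/2}k^{-1/4})$\\
yes & $q$ & no & $\widetilde\Theta(\min\{\alpha,\ \alpha^{1/2}k^{-1/4}+q\alpha k^{-1/2}\})$\\
no & $0$ & yes & between $\widetilde\Omega(\alpha k^{-1/4})$ and $\widetilde O(\alpha^{1/2}k^{-1/4})$\\ \hline
\end{tabular}
\caption{Results for $k\ge1/\alpha^2$ tests, $\epsilon=1$, and enough users to run the constructions. Larger is more private. With $N$ users, tildes hide powers of $\log(Nk/(\alpha\delta))$.}
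\label{tab}
\end{table}

\section{Background on (Private) Market Research}

\subsection{Market Research in the Advertising Ecosystem}

In the model of~\cite{Hogan}, users are drawn independently from a society. Targeting chooses ads from a filtered view of each user's features, users engage with the ads that suit them, and metrics reports the attributed conversions. An advertiser runs an A/B test by registering two ads that differ in one feature and comparing their performance. Our subject is what many such tests on one population jointly reveal about a feature that none of them was meant to measure.

\subsection{Related Work}

The closest work is~\cite{Hogan}, which shows that an advertiser who can distinguish two societies in a non-private ecosystem can still do so in a useful private one, given a larger campaign. There, DP slows down a leak that already exists. That result does not determine the least leakage a designer can achieve. Ateniese et al.~\cite{Ateniese} and Salem et al.~\cite{Salem} give particular DP algorithms that are vulnerable to property inference, which leaves open whether a better algorithm could provide both protections at no extra cost.

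Attribute privacy~\cite{ZOC} is an instance of Pufferfish privacy~\cite{KM}. The mechanisms of~\cite{ZOC} and of Chen and Ohrimenko~\cite{CO} calibrate noise to a given model of how the secret affects the statistics. Lin et al.~\cite{Lin} bound the distortion needed to hide a summary statistic, without an individual privacy constraint. Measuring leakage against a number of raw samples is an idea from zero-knowledge privacy~\cite{GLP} and from Suri and Evans~\cite{SE}, and we do not claim the small-panel observation as new. Suri et al.~\cite{SLCE} found experimentally that noise-based defenses do little against distribution inference, while resampling by a known attribute often works. Our construction is a randomized, partial form of resampling.

Our attack builds on fingerprinting~\cite{Tardos,BUV,SUpure} and uses the inner-product score of Dwork et al.~\cite{DSSUV}. Removing traced users, as we do for feedback, comes from Hardt and Ullman~\cite{HU} and Steinke and Ullman~\cite{SUint}. Recent developments include the geometric framework of Lyu and Talwar~\cite{LT} and the lower bound of Gaucher et al.~\cite{Gaucher} for private mean estimation with unknown covariance. These works bound the number of samples an algorithm must \emph{have}. We bound what it must \emph{reveal} about the population even when it has far more samples. The proof also uses two classical tools, a Peierls-type count of subtrees and an exchangeable pair in the sense of Stein~\cite{Stein}.

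\section{Defining Privacy for Audiences}

A \emph{user} is a triple $(u,x,s)$. The \emph{profile} $u$ is a bit string holding the data available for targeting. The \emph{preference vector} $x\in\{\pm1\}^k$ records which ad the user favors in each of $k$ tests. The bit $s$ is the \emph{sensitive attribute}. A \emph{society} consists of two finitely supported distributions $P_0,P_1$ on pairs $(u,x)$ and a \emph{prevalence} $p$. Its user distribution $\D_p$ draws $s\sim\mathrm{Bernoulli}(p)$ and then $(u,x)\sim P_s$. We write $\M(\D_p^N)$ for the output of a randomized algorithm $\M$ on $N$ independent users.

\begin{definition}[Differential Privacy~\cite{DMNS}]
$\M$ is \emph{$(\epsilon,\delta)$-DP} if $\Pr[\M(X)\in O]\le e^\epsilon\Pr[\M(X')\in O]+\delta$ for all events $O$ and all lists $X,X'$ of $N$ users that differ in one user.
\end{definition}

Since perfect attribute privacy is impossible, we ask how large a change in prevalence can be hidden. We measure this in the distinguishing game of~\cite{Hogan,SE}, where the best advantage is the total variation distance $\TV$.

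\begin{definition}[Hiding and Exposing]\label{def:hide}
Let $0<\Delta\le1/2$. We say that $\M$ \emph{hides at resolution $\Delta$} if, for all $P_0,P_1$ and all $p,p'\in[1/4,3/4]$ with $|p-p'|\le\Delta$,
\[
\TV\big(\M(\D_p^N),\M(\D_{p'}^N)\big)\le0.1 .
\]
We say that $\M$ \emph{exposes at resolution $\Delta$} if, for some $P_0,P_1$, this distance is at least $0.9$ at $p=(1-\Delta)/2$ and $p'=(1+\Delta)/2$.
\end{definition}

The two societies being compared share $P_0$ and $P_1$, so they differ only in prevalence. Quantifying over $P_0,P_1$ reflects that the operator does not know how the attribute relates to behavior.

\smallskip\noindent\textbf{Relation to dataset attribute privacy.}
Exposing also violates the dataset-level definition~\cite[Definition~3]{ZOC} adopted in~\cite{Hogan}, with the count $\sum_is_i$ as the secret. Conditioned on this count, the law of the users does not depend on $p$. The counts at the two prevalences can be coupled with a nonnegative difference of mean $\Delta N$, which exceeds $10\Delta N$ with probability at most $0.1$. Hence some two counts within $10\Delta N$ of each other give outputs at distance at least $0.8$. Pufferfish privacy with parameters $(\epsilon',\delta')$ bounds this distance by $(e^{\epsilon'}-1+2\delta')/(e^{\epsilon'}+1)$, so it fails even for $(\epsilon',\delta')=(2,0.1)$.

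\section{Modeling the Ecosystem}

We give the ecosystem every user's response to every test and allow it to process them in any way.

\begin{definition}[Ecosystem]
A \emph{$q$-aware ecosystem} is a randomized algorithm that receives $(u_i,x_i)$ for $N$ users, adaptively reads at most $q$ of the bits $s_i$, and outputs a recommendation $y\in[-1,1]^k$. A $0$-aware ecosystem is \emph{blind}.
\end{definition}

Here $y_j=\pm1$ names a winner for test $j$, and intermediate values split the budget. Consider any instantiation of the functionalities of~\cite{Hogan} on a fixed list of tests, in which the targeting filter removes $s$ and behavior is driven by $(u,x)$. Followed by the advertiser's decision rule, it is a blind ecosystem.

\begin{definition}[Utility]
The \emph{lift} of test $j$ is $\ell_j=\E_{\D_p}[x_j]$. The \emph{regret} of $y$ is $\frac1k\sum_j(|\ell_j|-y_j\ell_j)$. An ecosystem is \emph{$\alpha$-useful} if, for every society, its regret is at most $\alpha$ with probability at least $0.99$.
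\end{definition}

This is a weak requirement. If estimates $\hat\ell_j$ have average absolute error $\alpha/2$, then $y_j=\sgn\hat\ell_j$ has regret at most $\alpha$.

\begin{definition}[Feedback]
An ecosystem \emph{with feedback} receives all profiles and then runs for $k$ rounds. In round $j$ the advertiser, who has seen $y_1,\dots,y_{j-1}$, names a set $E_j$ of excluded profiles. The ecosystem learns $x_{i,j}$ for the users with $u_i\notin E_j$ and outputs $y_j$. It reads at most $q$ sensitive bits in total. The lift of test $j$ is now $\E_{\D_p}[x_j\mathbf 1\{u\notin E_j\}]$. Usefulness and hiding must hold for every advertiser, and exposing refers to some advertiser.
\end{definition}

\section{Inherent Tension Between Individual and Group Privacy}

\subsection{Formal Statement}

Throughout, $0<\alpha\le1/100$ and $\epsilon\ge1$. The letters $c$ and $C$ denote positive absolute constants. We set
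\[
n=\frac{\sqrt{k/\epsilon}}{\alpha},\qquad
L=\lceil20+2\log_2(N/\alpha)\rceil,\qquad
\Delta^*=\min\Big\{\alpha,\ \frac1{\sqrt n}+\frac qn\Big\}.
\]

\begin{theorem}\label{thm:lower}
Every $\alpha$-useful, $q$-aware ecosystem that is $(\epsilon,\delta)$-DP with $\delta\le1/(100N)$ exposes at every resolution $\Delta\le1/2$ such that
\begin{equation}\label{eq:main}
\Delta\ \ge\ \min\Big\{2\alpha,\ C\Big(\frac{L^{5/2}}{\sqrt n}+\frac{L^4q}{n}\Big)\Big\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $0<\delta\le1/e$ and $N\ge C(\alpha^{-2}+n\sqrt{\ln(1/\delta)})$. For every $q\ge0$ there is an efficient, $\alpha$-useful, $q$-aware, $(\epsilon,\delta)$-DP ecosystem that hides at resolution $c\Delta^*/\sqrt{\ln(1/\delta)}$. If DP is not required, then for all $k$ and all $N\ge C\alpha^{-2}$ there is a blind $\alpha$-useful ecosystem that hides at resolution $c\alpha$.
\end{theorem}

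Together these identify $\Delta^*$ as the optimal resolution, up to logarithmic factors. An ecosystem with a privacy budget below $1$ is covered by the case $\epsilon=1$ of Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:feedback}
Every $\alpha$-useful, $q$-aware ecosystem with feedback, whether or not it is DP, exposes at every resolution $\Delta\le1/2$ that satisfies \eqref{eq:main} with $n=\sqrt k/\alpha$.
\end{theorem}

Any algorithm that looks at only $h$ users hides at resolution $1/(20\sqrt h)$ (Fact~\ref{fact:panel}). This has two consequences. First, Theorems~\ref{thm:lower} and~\ref{thm:feedback} contain, up to logarithms, the classical sample bounds $N\gtrsim\sqrt k/\alpha$ for private marginals and for adaptive queries that are observed only on the sample. Second, the exponent of $k$ in Theorem~\ref{thm:feedback} is optimal for blind ecosystems. Bassily et al.~\cite{BNSSSU} answer $k$ adaptive statistical queries to within $\alpha/2$, with probability $0.99$, from their values on $\widetilde O(\sqrt k/\alpha^2)$ samples, and this hides at resolution $\widetilde\Omega(\alpha k^{-1/4})$.

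\subsection{The Attack}\label{sec:attack}

We construct a random pair of societies that does not depend on the ecosystem. The parameters are
\[
R=\Big\lceil\frac{10^4}{\alpha^2}\Big\rceil,\quad a=50\alpha,\quad \kappa=2^{-10},\quad \Lambda=\frac L\kappa,\quad \theta=\frac{\kappa\Delta}{L^2},\quad \tau=8\sqrt{L+\epsilon},\quad m=\frac n{80000L}.
\]

\noindent\textbf{Segments.}
Take a forest of $R$ complete $4$-ary trees, each with $L$ levels. Nodes represent nested audience segments, and leaves are the profiles. We write $v\preceq w$ if $v$ is $w$ or an ancestor of $w$. At every internal node, two children $w$ have sign $\chi(w)=+1$ and two have sign $\chi(w)=-1$.

\smallskip\noindent\textbf{Preferences.}
Draw $\mu$, and a vector $g_v$ for each node $v$, independently from $\mathcal N(0,I_k)$. A user with profile $u$ has preferences
\[
x(u)=\sgn H(u),\qquad H(u)=a\mu+\frac1{\sqrt L}\sum_{v\preceq u}g_v,
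\]
where the sign is taken coordinatewise.

\smallskip\noindent\textbf{Segment sizes.}
Given an angle $\omega_v\in\mathbb R/2\pi\mathbb Z$ for each internal node, let $\pi_\omega$ be the distribution of the leaf reached by the following walk. Start at a uniform root, and move from $v$ to its child $w$ with probability
\[
\tfrac12\,f\big(\Lambda\,\chi(w)\cos\omega_v\big),\qquad f(t)=1/(1+e^{-t}).
\]
A typical node thus sends almost all its users to the two children of one sign, in equal shares. Draw the angles $\omega^0_v$ independently and uniformly, and let $\omega^1_v=\omega^0_v+\theta\xi_v$ for independent uniform signs $\xi_v$. Put $\pi^b=\pi_{\omega^b}$.

\smallskip\noindent\textbf{The sensitive attribute.}
Since $\ln f$ is $1$-Lipschitz, $|\ln(\pi^1(u)/\pi^0(u))|\le L\Lambda\theta=\Delta$. Hence $|\pi^1-\pi^0|\le\frac\Delta2(\pi^0+\pi^1)$ pointwise, and
\[
P_1=\frac{\pi^0+\pi^1}2+\frac{\pi^1-\pi^0}{2\Delta},\qquad
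P_0=\frac{\pi^0+\pi^1}2-\frac{\pi^1-\pi^0}{2\Delta}
\]
are probability distributions on leaves. We regard them as distributions on pairs $(u,x(u))$. At the prevalences $p_0=(1-\Delta)/2$ and $p_1=(1+\Delta)/2$, profiles have distributions $\pi^0$ and $\pi^1$ respectively.

\smallskip\noindent\textbf{The distinguisher.}
A uniform bit $b$ is drawn, and the ecosystem outputs $y$ on $N$ users from $\D_{p_b}$. The advertiser knows the two candidate societies but not $b$, and proceeds as follows.
\begin{enumerate}
\item Compute the \emph{score} $W_v=\ip y{g_v}/\sqrt k$ of every node.
\item Let $S=\{v: W_w>\tau\text{ for all }w\preceq v\}$. Let $\Gamma$ be the set of nodes of $S$ that have a child in $S$. For $v\in\Gamma$, let $\phi_v$ be the sign of its first child in $S$.
\item Define $T(\omega)=\sum_{v\in\Gamma}\phi_v\cos\omega_v$. Guess $1$ if $T(\omega^1)>T(\omega^0)$, and guess $0$ otherwise.
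\end{enumerate}
The forest has at most $8^L$ nodes, so this takes time polynomial in $N$, $k$ and $1/\alpha$.

Call a node $v$ \emph{visited} if $v\preceq u_i$ for some user $i$. The next three lemmas concern an ecosystem as in Theorem~\ref{thm:lower}, with probabilities taken over the whole experiment. They assume that
\begin{equation}\label{eq:standing}
n\ge C_0L/\alpha^2
\end{equation}
for a sufficiently large absolute constant $C_0$. This gives $m\ge R$ and $k\ge C_0L$.

\begin{lemma}\label{lem:flow}
With probability at least $0.96$, all of the following hold.
\begin{enumerate}
\item[(a)] The scores of the roots sum to at least $\sqrt k/(200\alpha\sqrt L)$.
\item[(b)] The score of each internal node is within $\tau$ of the sum of its children's scores.
\item[(c)] $|W_v|\le\tau$ for every unvisited node $v$.
\item[(d)] $|W_u|\le\tau$ for every leaf $u$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:many}
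Outside an event of probability at most $0.002$, properties (a)--(d) imply
\begin{equation}\label{eq:cert}
|\Gamma|\ge m\qquad\text{and}\qquad T(\omega^b)\ge2\kappa|\Gamma|.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:test}
If $\Delta\ge C(L^{5/2}/\sqrt n+L^4q/n)$, then the probability that \eqref{eq:cert} holds and $T(\omega^{1-b})\ge T(\omega^b)$ is at most $0.001$.
\end{lemma}

\noindent\textbf{Proof Sketch.}
The full proofs are in Appendices~\ref{app:flow}--\ref{app:lower}. Lemma~\ref{lem:flow} says that the scores behave like a flow. Utility injects a large amount at the roots. The flow is nearly conserved, because the ecosystem observes only sums along paths. It cannot enter a segment with no users, and DP stops it from reaching an individual. It must therefore spread over about $n$ segments before it becomes undetectable.

Each of these segments shows the advertiser which side of a split is populated (Lemma~\ref{lem:many}). One such observation is weak evidence about $b$, with a drift of order $\theta^2$ against noise of order $\theta$. About $1/\theta^2$ of them are decisive (Lemma~\ref{lem:test}). The ecosystem chooses which segments to reveal, but it cannot choose misleading ones. The two societies are exchangeable, so it can learn the direction of the alternative only by reading sensitive bits, and each bit tells it about a single path.

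DP is used only for property (d). With feedback, the advertiser enforces (d) itself by excluding any profile whose score grows large. This gives Theorem~\ref{thm:feedback} (Appendix~\ref{app:feedback}).

\subsection{A Matching Ecosystem}\label{sec:mech}

The construction is a noisy panel, to which we add a few users of secretly randomized composition. It has an integer parameter $q'\le q$. Let
\[
r=\lfloor q'/8\rfloor,\qquad \sigma=\sqrt{72k\ln(1/\delta)/\epsilon},\qquad h=\big\lceil(600/\alpha)^2+600(r+\sigma)/\alpha\big\rceil .
\]
\begin{enumerate}
\item Select the first $h$ users. Call the next $q'$ users the \emph{pool}, and read their sensitive bits.
\item Draw $J$ uniformly from $\{0,\dots,r\}$. Also select the first $J$ pool users with $s=1$ and the first $r-J$ with $s=0$, or as many as exist.
\item Let $\hat\ell=\frac1h\big(\sum_{i\text{ selected}}x_i+\mathcal N(0,\sigma^2I_k)\big)$, and output $y=\sgn\hat\ell$.
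\end{enumerate}
A change of $\Delta$ in prevalence shifts the number of selected users with $s=1$ by about $\Delta h$. Sampling error masks a shift of order $\sqrt h$, and $J$ masks a shift of order $r$. These are the two terms of $\Delta^*$. Appendix~\ref{app:upper} gives the analysis, which also applies if $\hat\ell$ itself is released.

\section{Rethinking Targeting-Aware Metrics}

\noindent\textbf{Knowing the targeting is not enough.}
Our ecosystems already see every profile. The proof of Theorem~\ref{thm:lower} is unchanged if they are also told the exact distribution of profiles and the true prevalence. What they lack is the link between the attribute and behavior. To hide at a resolution $\Delta$ well above $n^{-1/2}$ and well below $\alpha$, it is necessary and sufficient to collect the attribute from $\widetilde\Theta(\Delta n)$ people. This supports and quantifies the argument of~\cite{Hogan} that data minimization can get in the way of privacy. It also parallels fairness through awareness~\cite{DHPRZ}. Here, however, the need for awareness is created by DP or feedback, since without them a blind panel is optimal.

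\smallskip\noindent\textbf{Blind metrics needs a budget for tests.}
For $\Delta$ well below $\alpha$, a blind DP ecosystem that hides at resolution $\Delta$ can support $\widetilde\Theta(\epsilon\alpha^2/\Delta^4)$ tests. Under DP alone, the number of tests can grow quadratically with the number of users. Once attribute privacy is required, further users buy only logarithmic factors.

\smallskip\noindent\textbf{The leaking tests look harmless.}
In our construction, the difference $\E_{P_1}[x_j]-\E_{P_0}[x_j]$ is a sum of one term per tree. Given $\mu$ and the angles, these terms are independent, have mean zero, and are at most $1/R$ in absolute value. Its root mean square is therefore at most $R^{-1/2}\le\alpha/100$. Even changing the prevalence from $0$ to $1$ moves a typical lift by much less than the permitted regret.

\smallskip\noindent\textbf{Beyond advertising.}
Regret is the excess risk of the linear loss $-\ip yx/k$ on the cube. After rescaling, this is a $1$-Lipschitz convex problem on a set of radius $1$. Theorem~\ref{thm:lower} therefore applies to every general-purpose DP algorithm for stochastic convex optimization, and shows that it must be open to property inference.

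\smallskip\noindent\textbf{Limitations.}
The lower bounds are asymptotic, their constants are large, and they concern worst-case correlations. They do not show that a particular real population can be attacked. We have not determined the right powers of $\log N$. Some dependence on $N$ is necessary: with $N$ exponential in $k$, an ecosystem can privately learn the histogram of $x$ and draw a synthetic panel from it. For feedback, a factor $\sqrt\alpha$ separates the bounds in Table~\ref{tab}. Finally, we count the values collected for one attribute, and leave open the cost of protecting a long list of collected attributes.

\section{Conclusion}

We have determined, up to logarithmic factors, how much attribute privacy is compatible with useful, differentially private A/B testing. An accurate report must draw on some part of the population. If it may not draw heavily on a few individuals, it draws detectably on many groups, and this reveals the composition of the audience. A system that promises both kinds of privacy must limit the number of tests, assume something about how attributes relate to behavior, or collect the attributes it intends to protect.

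\begin{thebibliography}{99}\small
\bibitem{Ateniese} G. Ateniese, L. Mancini, A. Spognardi, A. Villani, D. Vitali, G. Felici. Hacking smart machines with smarter ones. \emph{International Journal of Security and Networks}, 2015.
\bibitem{BNSSSU} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
\bibitem{BS} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
\bibitem{BUV} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem{CO} M. Chen, O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. AISTATS 2023.
\bibitem{DHPRZ} C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
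\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem{Gaucher} R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
\bibitem{GLP} J. Gehrke, E. Lui, R. Pass. Towards privacy for social networks: a zero-knowledge based definition of privacy. TCC 2011.
\bibitem{HU} M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
\bibitem{Hogan} K. Hogan, A. Chator, G. Kaptchuk, M. Varia, S. Devadas. Making sense of private advertising: a principled approach to a complex ecosystem. arXiv:2512.20583, 2025.
\bibitem{KM} D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. \emph{ACM TODS}, 2014.
\bibitem{Lin} Z. Lin, S. Wang, V. Sekar, G. Fanti. Summary statistic privacy in data sharing. arXiv:2303.02014, 2023.
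\bibitem{LT} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.
\bibitem{Salem} A. Salem, G. Cherubin, D. Evans, B. K\"opf, A. Paverd, A. Suri, S. Tople, S. Zanella-B\'eguelin. SoK: Let the privacy games begin! IEEE S\&P 2023.
\bibitem{Stein} C. Stein. \emph{Approximate Computation of Expectations}. IMS, 1986.
\bibitem{SUint} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
\bibitem{SUpure} T. Steinke, J. Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 2016.
\bibitem{SE} A. Suri, D. Evans. Formalizing and estimating distribution inference risks. PoPETs 2022.
\bibitem{SLCE} A. Suri, Y. Lu, Y. Chen, D. Evans. Dissecting distribution inference. IEEE SaTML 2023.
\bibitem{Tardos} G. Tardos. Optimal probabilistic fingerprint codes. STOC 2003.
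\bibitem{ZOC} W. Zhang, O. Ohrimenko, R. Cummings. Attribute privacy: framework and mechanisms. FAccT 2022.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

\paragraph{Notation.}
Let $\mathcal U$ consist of $\omega^0$, $\omega^1$, $b$, the users' profiles and sensitive bits, and the ecosystem's coins. It is independent of $(\mu,g)$. The output $y$ is a function of $\mathcal U$ and $H(u_1),\dots,H(u_N)$. The choice of $L$ gives $2^L\ge2^{20}N^2/\alpha^2\ge R$ and $L\ge30$. There are at most $8^L$ nodes. Every step of the walk has probability at most $1/2$, so every leaf has mass at most $2^{-L}$.

\paragraph{Facts.}
We use two facts about Gaussian vectors. The first follows by conditioning on $y$ and using $\|y\|_2\le\sqrt k$.

\begin{fact}\label{fact:tail}
If $Z\sim\mathcal N(0,\nu I_k)$ is independent of $y\in[-1,1]^k$, then $\Pr[|\ip yZ|>t\sqrt k]\le2e^{-t^2/(2\nu)}$.
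\end{fact}

\begin{fact}\label{fact:null}
Define
\[
Z_*=\mu-a\sqrt L\sum_{v\text{ root}}g_v,\qquad Z_v=g_v-\sum_{w\text{ child of }v}g_w\quad(v\text{ internal}).
\]
Each of these vectors is independent of the family $(H(u))_u$, and hence of $y$. The coordinates of $Z_*$ have variance $1+a^2LR=O(L)$, and those of $Z_v$ have variance $5$.
\end{fact}

\begin{proof}
All these variables are jointly Gaussian and different coordinates are independent, so it suffices to check covariances within one coordinate. A leaf $u$ lies below exactly one root, so $Z_*$ and $H(u)$ have covariance $a-a\sqrt L/\sqrt L=0$. A leaf below $v$ lies below exactly one child of $v$, and any other leaf lies below none. So $Z_v$ and $H(u)$ have covariance $0$.
\end{proof}

\paragraph{Property (a).}
Let $\psi(t)=2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function, and put $\psi_j=\psi(a\mu_j)$. For each leaf, $\E[x_j(u)\mid\mu]=\psi_j$. Given $\mu$, $b$ and the angles, the lift $\ell_j=\sum_u\pi^b(u)x_j(u)$ is an average of $R$ independent variables in $[-1,1]$, one for each tree, each with mean $\psi_j$. Thus $\E|\ell_j-\psi_j|\le R^{-1/2}\le\alpha/100$. By Markov's inequality, $\sum_j|\ell_j-\psi_j|\le\alpha k$ except with probability $0.01$.

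By usefulness, the regret is at most $\alpha$ except with probability $0.01$. For later use, we rely only on its being at most $2\alpha$. Let $d_j=1-y_j\sgn\mu_j\in[0,2]$. The map $t\mapsto|t|-y_jt$ is $2$-Lipschitz, so
\[
\sum_jd_j\,\psi(a|\mu_j|)=\sum_j(|\psi_j|-y_j\psi_j)\le4\alpha k .
\]
On $[0,\infty)$ the function $\psi$ is concave and increasing, with $\psi(1)>2/3$. Since $a\le1/2$, we get $\psi(a|\mu_j|)\ge\frac23a\min\{|\mu_j|,2\}$. Hence $\sum_jd_j\min\{|\mu_j|,2\}\le6\alpha k/a=0.12k$, and
\[
\ip y\mu=\sum_j|\mu_j|-\sum_jd_j|\mu_j|\ \ge\ \sum_j\big(|\mu_j|-2(|\mu_j|-2)_+\big)-0.12k .
\]
The summands on the right are independent, with mean greater than $0.76$ and second moment at most $1$. By Chebyshev's inequality their sum is at least $0.62k$, except with probability $52/k\le0.001$. In that case $\ip y\mu\ge k/2$.

By Facts~\ref{fact:tail} and~\ref{fact:null}, $|\ip y{Z_*}|\le k/4$ except with probability $2e^{-ck/L}\le0.001$. Therefore
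\[
\sum_{v\text{ root}}W_v=\frac{\ip y\mu-\ip y{Z_*}}{a\sqrt{Lk}}\ \ge\ \frac{\sqrt k}{200\alpha\sqrt L},
\]
with total failure probability at most $0.022$.

\paragraph{Property (b).}
The difference in question is $\ip y{Z_v}/\sqrt k$. By the two facts and a union bound, (b) fails with probability at most $8^L\cdot2e^{-\tau^2/10}\le0.001$.

\paragraph{Property (c).}
Condition on $\mathcal U$. If $v$ is unvisited, then $g_v$ appears in no $H(u_i)$ and is independent of $y$. So (c) fails with probability at most $8^L\cdot2e^{-\tau^2/2}\le0.001$.

\paragraph{Property (d).}
Unvisited leaves are covered by (c). The users' profiles are distinct except with probability $N^22^{-L}\le0.001$. Condition on all of $\mathcal U$ except the coins, and suppose that they are distinct. Let $y^{(i)}$ be the output when $x_i$ is replaced by the all-ones vector. The vector $g_{u_i}$ affects no other user, so it is independent of $y^{(i)}$. Applying DP for each fixed $(\mu,g)$ and then averaging gives
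\[
\Pr\big[|\ip y{g_{u_i}}|>\tau\sqrt k\big]\le e^\epsilon\Pr\big[|\ip{y^{(i)}}{g_{u_i}}|>\tau\sqrt k\big]+\delta\le2e^{\epsilon-\tau^2/2}+\delta .
\]
The sum over the $N$ users is at most $0.011$.

The failure probabilities for (a)--(d) add up to at most $0.036$. \qed

\section{Proof of Lemma~\ref{lem:many}}

\paragraph{The set $\Gamma$ is large.}
By (d), $S$ contains no leaf. Let $\partial S$ be the set of nodes outside $S$ that are roots or have a parent in $S$. Then $|\partial S|=R+3|S|$, and by the definition of $S$ each node of $\partial S$ has score at most $\tau$. Telescoping and using (b),
\[
\sum_{v\text{ root}}W_v=\sum_{v\in S}\Big(W_v-\sum_{w\text{ child of }v}W_w\Big)+\sum_{w\in\partial S}W_w\ \le\ \tau(R+4|S|).
\]
Every node of $S$ is a root or a child of a node of $\Gamma$, so $|S|\le R+4|\Gamma|$. Since $\tau\le12\sqrt{L\epsilon}$, property (a) gives
\[
5R+16|\Gamma|\ \ge\ \frac n{2400L}\ \ge\ 33m .
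\]
As $R\le m$, it follows that $|\Gamma|\ge m$.

\paragraph{Users follow the angles.}
Call the edge from $v$ to its child $w$ \emph{unlikely} if $\chi(w)\cos\omega^b_v<-\kappa$. Each step of a user's walk takes an unlikely edge with probability at most $e^{-\Lambda\kappa}=e^{-L}$. So, except with probability $NLe^{-L}\le0.001$, no user takes one. By (c), every node of $S$ is visited. Hence $\phi_v\cos\omega^b_v\ge-\kappa$ for all $v\in\Gamma$, which implies
\begin{equation}\label{eq:follow}
\phi_v\cos\omega^b_v\ \ge\ |\cos\omega^b_v|-2\kappa .
\end{equation}

\paragraph{No large subtree has mostly balanced splits.}
The set $\Gamma$ is closed under taking ancestors. It may depend on $\omega^b$, so we take a union bound over all such sets. An ancestor-closed set of $t$ internal nodes is described by $R+4t$ bits: one for each root, and four for each member in breadth-first order. For $t\ge R$ there are thus at most $32^t$ of them.

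The variables $|\cos\omega^b_v|$ are independent and distributed as $\sin(\pi U/2)\ge U$, with $U$ uniform on $[0,1]$. So, for a fixed set of $t$ nodes,
\[
\Pr\Big[\sum_v|\cos\omega^b_v|\le4\kappa t\Big]\le\frac{(4\kappa t)^t}{t!}\le(4e\kappa)^t .
\]
The union bound over all ancestor-closed sets of size at least $R$ gives $\sum_{t\ge R}(e/8)^t\le0.001$. Outside this event, $\sum_{v\in\Gamma}|\cos\omega^b_v|\ge4\kappa|\Gamma|$, because $|\Gamma|\ge m\ge R$. Summing \eqref{eq:follow} over $\Gamma$ gives $T(\omega^b)\ge2\kappa|\Gamma|$. \qed

\section{Proof of Lemma~\ref{lem:test}}

\paragraph{What the ecosystem knows about the alternative.}
Write $\omega^{1-b}=\omega^b+\theta\zeta$, where $\zeta=(-1)^b\xi$. The uniform distribution on angles is invariant under shifts, so $\zeta$ is a uniform sign vector independent of $(b,\omega^b)$.

Generate the users by drawing $u_i\sim\pi^b$ and an independent uniform $U_i\in[0,1]$, and setting
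\[
s_i=\mathbf 1\{U_i\le p_bP_1(u_i)/\pi^b(u_i)\}.
\]
Condition on $b$, $\omega^b$, $\mu$, $g$, all $u_i$ and $U_i$, and the ecosystem's coins. The vector $\zeta$ is still uniform. The threshold that defines $s_i$ is a function of $\pi^{1-b}(u_i)/\pi^b(u_i)$, so it depends on $\zeta$ only at the ancestors of $u_i$.

Run the ecosystem. Whenever it reads $s_i$, reveal $\zeta_v$ for all internal $v\preceq u_i$. Each choice of a bit to read is determined by the coordinates already revealed. At the end, at most $qL$ coordinates have been revealed, and they determine $y$, $\Gamma$, $\phi$ and whether \eqref{eq:cert} holds. Conditioned on them, the other coordinates of $\zeta$ are independent uniform signs.

\paragraph{Comparing the two societies.}
Suppose that \eqref{eq:cert} holds. The identity $\cos(\omega+\theta\zeta_v)=\cos\omega\cos\theta-\zeta_v\sin\omega\sin\theta$ gives
\[
\frac{T(\omega^b)-T(\omega^{1-b})}{\sin\theta}=\tan(\theta/2)\,T(\omega^b)+\sum_{v\in\Gamma}\phi_v\zeta_v\sin\omega^b_v .
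\]
The first term is at least $\kappa\theta|\Gamma|$. The revealed coordinates contribute at least $-qL$ to the sum. For large $C$, the hypothesis $\Delta\ge CL^4q/n$ gives
\[
qL\ \le\ \frac{\kappa^2\Delta n}{160000L^3}=\frac{\kappa\theta m}2 .
\]
So $T(\omega^{1-b})\ge T(\omega^b)$ requires the unrevealed terms to sum to at most $-\kappa\theta|\Gamma|/2$. By Hoeffding's inequality, this has probability at most
\[
\exp\Big(-\frac{\kappa^2\theta^2|\Gamma|}8\Big)\le\exp\Big(-\frac{\kappa^4\Delta^2n}{640000L^5}\Big)\le0.001,
\]
where the last step uses $\Delta\ge CL^{5/2}/\sqrt n$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Suppose first that $\Delta\ge2\alpha$. Give all users the same profile. Let $x$ be the all-ones vector under $P_1$ and its negative under $P_0$. At prevalence $(1\pm\Delta)/2$ every lift is $\pm\Delta$, and the regret is $\Delta(1\mp\bar y)$, where $\bar y=\frac1k\sum_jy_j$. Usefulness gives $\pm\bar y\ge1/2$ with probability at least $0.99$. The two outputs are therefore at distance at least $0.98$.

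Now suppose that $\Delta<2\alpha$. By \eqref{eq:main}, the hypothesis of Lemma~\ref{lem:test} holds. In particular $2\alpha>CL^{5/2}/\sqrt n$, which gives \eqref{eq:standing} for large $C$. By Lemmas~\ref{lem:flow}--\ref{lem:test}, the distinguisher guesses $b$ with probability at least $0.95$. The bit $b$ is independent of $(\mu,g,\omega^0,\omega^1)$, so the same success probability is reached for some fixed value of these variables. That value determines $P_0$ and $P_1$ and makes the guess a function of $y$ alone. The two output distributions are then at distance at least $2\cdot0.95-1=0.9$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Facts.}
Put $\lambda=\ln(1/\delta)\ge1$. We use two standard facts.

\begin{fact}\label{fact:panel}
An algorithm that looks only at the first $h$ users hides at resolution $1/(20\sqrt h)$.
\end{fact}

\begin{proof}
For $p,p'$ as in Definition~\ref{def:hide}, $\mathrm{KL}(\D_p\|\D_{p'})\le(p-p')^2/(p'(1-p'))\le16\Delta^2/3$. By Pinsker's inequality, $\TV(\D_p^h,\D_{p'}^h)\le2\Delta\sqrt h$.
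\end{proof}

\begin{fact}[{\cite[Propositions~1.3 and~1.6]{BS}}]\label{fact:gauss}
Adding $\mathcal N(0,\sigma^2I)$ to a function of Euclidean sensitivity $G$ is $(\rho+2\sqrt{\rho\lambda},\delta)$-DP, where $\rho=G^2/(2\sigma^2)$.
\end{fact}

\paragraph{Differential privacy.}
Fix $J$. Replacing one of the first $h$ users changes the sum by at most $2\sqrt k$. Replacing a pool user deletes an entry from one of the two ordered lists of pool users and inserts an entry into one of them. Each operation adds at most one selected user and removes at most one. So the sensitivity is at most $4\sqrt k$. Fact~\ref{fact:gauss} applies with $\rho=\epsilon/(9\lambda)$, and $\rho+2\sqrt{\rho\lambda}\le\epsilon/9+2\sqrt\epsilon/3\le\epsilon$. Averaging over $J$ preserves DP.

\paragraph{Utility.}
Sampling error, the added users and the noise together give
\[
\E|\hat\ell_j-\ell_j|\le\frac1{\sqrt h}+\frac{r+\sigma}h\le\frac\alpha{300}.
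\]
The expected regret is at most $\alpha/150$, and Markov's inequality shows that the ecosystem is $\alpha$-useful.

\paragraph{Hiding.}
If $q'=0$, Fact~\ref{fact:panel} gives resolution $1/(20\sqrt h)$. We claim that $q'\ge160$ gives resolution $(r+1)/(20h)$.

For $p\in[1/4,3/4]$, Hoeffding's inequality shows that the pool has at least $r$ users of each kind, except with probability $2e^{-q'/32}<0.02$. Condition on this event, which is independent of $J$ and of the first $h$ users. The number of selected users with $s=1$ is $K=\mathrm{Binomial}(h,p)+J$. Given $K$, the sum of the selected preference vectors is distributed as a sum of $K$ independent draws from $P_1$ and $h+r-K$ from $P_0$. This law does not depend on $p$.

Couple the binomials for $p$ and $p'$ so that their expected absolute difference is $h|p-p'|$. Shifting $J$ by an integer $d$ changes its law by at most $|d|/(r+1)$ in total variation. The two outputs are therefore at distance at most $h|p-p'|/(r+1)+0.04$, which proves the claim.

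\paragraph{Choice of $q'$.}
We always take $q'\le\alpha n$. Since $\sigma=\alpha n\sqrt{72\lambda}$, this gives $h+q'=O(\alpha^{-2}+n\sqrt\lambda)$, so there are enough users.

If $n\le\alpha^{-2}$, take $q'=0$, which gives resolution $\Omega(\alpha\lambda^{-1/4})$. Otherwise $h=O(n\sqrt\lambda)$. Let $q_1=\min\{q,\lfloor\alpha n\rfloor\}$, so that $\Delta^*\le n^{-1/2}+(q_1+1)/n$. If $q_1<160\sqrt n$, then $\Delta^*=O(n^{-1/2})$, and $q'=0$ gives resolution $\Omega(n^{-1/2}\lambda^{-1/4})$. If $q_1\ge160\sqrt n$, then $\Delta^*=O(q_1/n)$, and $q'=q_1$ gives resolution $\Omega(q_1/(n\sqrt\lambda))$. In each case the resolution is $\Omega(\Delta^*/\sqrt\lambda)$.

If DP is not required, take $q'=0$ and $\sigma=0$. Then $h=O(\alpha^{-2})$, the utility analysis is unchanged, and Fact~\ref{fact:panel} gives resolution $\Omega(\alpha)$. \qed

\section{Proof of Theorem~\ref{thm:feedback}}\label{app:feedback}

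\paragraph{Overview.}
The case $\Delta\ge2\alpha$ is handled as in Appendix~\ref{app:lower}, with no exclusions. Otherwise \eqref{eq:standing} holds, and we use the construction of Section~\ref{sec:attack} with $\epsilon=1$. Put $t_0=\tau\sqrt k/3$. In round $j$ the advertiser excludes
\[
E_j=\Big\{\text{leaves }u:\ \Big|\sum_{i\le j'}y_ig_{u,i}\Big|>t_0\text{ for some }j'<j\Big\}.
\]
These sets are functions of $g$ and the earlier outputs, so the proofs of Lemmas~\ref{lem:many} and~\ref{lem:test} apply unchanged. It remains to prove Lemma~\ref{lem:flow} without DP.

\paragraph{Martingale bounds.}
Let $\mathcal F_j$ be generated by $\mathcal U$ and the first $j$ coordinates of $\mu$ and of all $g_v$. Given $\mathcal F_{j-1}$, the output $y_j$ is a function of the values $H_j(u)$ at the visited leaves outside $E_j$.

Suppose that $Y_j$ is $\mathcal F_j$-measurable and that, given $\mathcal F_{j-1}$, it is a centered Gaussian of variance at most $\nu$, independent of $y_j$. Then $\E[e^{zy_jY_j}\mid\mathcal F_{j-1}]\le e^{z^2\nu/2}$ for all real $z$. The maximal inequality for nonnegative supermartingales gives
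\begin{equation}\label{eq:mart}
\Pr\Big[\max_{j'\le k}\Big|\sum_{j\le j'}y_jY_j\Big|>t\sqrt k\Big]\le2e^{-t^2/(2\nu)} .
\end{equation}
By the covariance computation in Fact~\ref{fact:null}, this applies to $Y_j=Z_{*,j}$ and to $Y_j=Z_{v,j}$. It gives (b) and the bound on $\ip y{Z_*}$ as before. It also applies, with $\nu=1$, to $Y_j=g_{v,j}\mathbf 1\{v\text{ unvisited}\}$ and, for a leaf $u$, to $Y_j=g_{u,j}\mathbf 1\{u\in E_j\}$.

Since $\tau^2/18\ge3L$, union bounds over the nodes, using \eqref{eq:mart} and the Gaussian tail bound, show that the following all hold except with probability $0.003$.
\begin{enumerate}
\item[(i)] For each unvisited node $v$, all partial sums of $y_jg_{v,j}$ are at most $t_0$ in absolute value.
\item[(ii)] For each leaf $u$, $\big|\sum_{j:\,u\in E_j}y_jg_{u,j}\big|\le t_0$.
\item[(iii)] For each leaf $u$ and each $j$, $|g_{u,j}|\le t_0$.
\end{enumerate}

\paragraph{Properties (c), (d) and (a).}
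Item (i) gives (c). For (d), consider a leaf whose partial sum exceeds $t_0$ in absolute value at some point. The first time this happens, the absolute value is at most $2t_0$ by (iii). The leaf is excluded in all later rounds, which contribute at most $t_0$ by (ii). So every leaf has $|W_u|\le3t_0/\sqrt k=\tau$.

By (i), only visited leaves are ever excluded, so $\pi^b(E_j)\le N2^{-L}\le\alpha/2$. Exclusions thus change each lift by at most $\alpha/2$. Whenever the regret with exclusions is at most $\alpha$, the regret with respect to the unrestricted lifts is at most $2\alpha$. This is all that the proof of (a) in Appendix~\ref{app:flow} requires of usefulness.

The total failure probability is at most $0.026$, so the conclusion of Lemma~\ref{lem:flow} holds. The averaging argument of Appendix~\ref{app:lower} completes the proof. \qed

\end{document}
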